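# Reaching the Most Likely User Equilibrium without Logit Choice: Segment Exchange under Slow Day-to-Day Adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Traffic assignment resolves the non-uniqueness of user equilibrium (UE) route flows by selecting the one with maximum entropy (MEUE). Existing behavioral justifications assume logit choice, which has entropy built in, and the cumulative logit model also needs a special initial state. We derive the MEUE from a mechanism that needs neither: travelers whose routes meet occasionally trade segments, regardless of cost. Suppose that link costs are smooth, strictly monotone and have a potential. Suppose also that the network is strongly connected and that the routes are all walks up to a sufficiently large length. We prove that exchange, together with fading detours that can reach every route and *any* sufficiently slow rational adjustment rule, drives *every* initial flow to the exact MEUE. The rules covered include the best-response, projection and Smith dynamics. With suitably small constant rates, the flow ends arbitrarily close to the MEUE. Although pairwise proportionality on UE routes does not imply maximum entropy, we show that exchanges with non-equilibrium routes enforce all higher-order conditions, even as the flow on those routes vanishes. For an arbitrary finite route set, a rank condition is necessary and sufficient for all such slow rules to select the MEUE. Finally, no time-invariant rule based on link flows and a bounded sample of routes makes the exact MEUE a globally attracting rest point for all networks and demands.

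*Keywords:* maximum entropy; traffic assignment; day-to-day dynamics; proportionality; segment exchange; equilibrium selection

## 1 Introduction

User equilibrium determines link flows under standard assumptions, but usually leaves a whole polytope of route flows. Applications such as select link analysis must choose one of them. Since Rossi et al. (1989), the usual choice has been the MEUE, which can be realized by the largest number of arrangements of individual travelers. Calling it "most likely" presumes that travelers' behavior favors no arrangement over another, and this presumption needs a justification.

The justifications we know rest on the logit model. Logit stochastic equilibrium tends to the MEUE as perception errors vanish (Fisk, 1980; Larsson et al., 2001), and Gibbs models of a finite population concentrate on the logit equilibrium (Qiao and Sun, 2026). Li et al. (2024) gave a dynamical justification using the cumulative logit (CULO) model of Li et al. (2023). They proved that CULO converges to the Kullback–Leibler projection of its initial state onto the UE set. It therefore reaches the MEUE when the initial state already satisfies the general proportionality condition. CULO conserves that condition but does not create it. In their experiments the best-response, projection and Smith dynamics all missed the MEUE. Our first question is whether some simple behavior produces the MEUE from an arbitrary state, whatever rational rule travelers use to respond to costs.

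A natural place to start is pairwise proportionality: all travelers split between two alternative segments in the same ratio (Bar-Gera and Boyce, 1999). It holds approximately in taxi data (Xie et al., 2017). Li et al. (2024) raise two objections to using it as a foundation. It describes an aggregate and does not explain individual behavior. It is also too weak, because the MEUE satisfies further conditions that involve many origin–destination (OD) pairs at once (Bar-Gera, 2006; Borchers et al., 2015). Our second question is whether interactions between two travelers can nevertheless enforce all these conditions. Our third is what such local behavior cannot achieve.

### 1.1 Our contributions

We add one behavior to the usual day-to-day models. Two travelers who both pass through a node $i$ and then a node $j$ occasionally trade their segments from $i$ to $j$. This changes no link flow and requires no memory or knowledge of costs.

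Our main result (Theorem 3.4 and Corollary 4.3) concerns smooth, strictly monotone link costs with a potential. Let the network be strongly connected, and let the routes be all walks up to a length bound of at least six times the number of nodes. Suppose that rare detours reach every route and fade over time, and that adjustment to costs is slow enough. Then every rational rule leads from every initial flow to the exact MEUE. The limit does not depend on the rule, the exchange rates or the distribution of detours. With suitably small constant rates the conclusion holds up to any prescribed error. For continuous rules it then also holds for the stationary distribution of a large finite population (Corollary 3.6).

Two facts drive the proof. On these route sets, pairwise proportionality on all routes implies every higher-order condition (Theorem 4.2). In addition, every route retains a flow that is polynomial in the share of detours, however slow the adjustment is (Lemma 3.2). Non-equilibrium routes therefore last long enough to impose the higher-order conditions on the UE routes.

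We also determine the scope of the mechanism. For any finite route set and the same costs, a rank condition is necessary and sufficient for every slow rational rule to select the MEUE (Theorems 3.4 and 3.5). With a single origin and positive costs, simple routes suffice and detours are unnecessary (Proposition 4.4). On general networks, a time-invariant rule that uses only link flows and boundedly many sampled routes cannot make the exact MEUE a globally attracting rest point for all demands (Theorem 5.1).

Several ideas are borrowed. Segment exchange is a form of recombination, whose mixing and entropy production are classical (Geiringer, 1944; Horn and Jackson, 1972; Rabinovich et al., 1992). Fast recombination with slow selection is the weak-selection regime of genetics (Nagylaki, 1993), and Arigapudi et al. (2022) use recombination to model social learning. In those two settings types form a product set, so the higher-order obstruction does not arise. Segment shifts are a computational device in Bar-Gera (2010), and path swaps appear in Takemura and Hara (2010). Our lower bound on flows uses the barrier construction of OpenAI (2026) for chemical reaction networks, as presented by Lv et al. (2026); see also Craciun (2015). We adapt it to a forced system in discrete time.

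### 1.2 Organization

Section 2 introduces the model and Section 3 gives the selection theorem. Section 4 identifies route sets to which it applies. Section 5 treats particular dynamics and the impossibility result, and Section 6 concludes. Proofs are in the appendices.

### 1.3 Notation

Logarithms of vectors and inequalities between vectors are componentwise, and $0\log 0=0$. We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1_k$ for a unit vector, and $h^p=(h^{p_1},\dots,h^{p_n})$. For probability vectors, $D(f\|g)=\langle f,\log f-\log g\rangle$. Pinsker's inequality gives $D(f\|g)\ge\frac12\|f-g\|^2$. Juxtaposition of walks denotes concatenation.

## 2 Problem setting and preliminaries

The network is a directed graph $(V,A)$. Each OD pair $w\in W$ has distinct end nodes and demand $d_w>0$, with $\sum_w d_w=1$. Its routes form a finite nonempty set $K_w$ of walks, which may revisit nodes. Let $K$ be the disjoint union of these sets and $n=|K|$. Let $\Sigma$ be the OD–route incidence matrix, and let $\Lambda_{ak}$ count the uses of link $a$ by route $k$. The feasible route flows are
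$$\mathcal F=\{f\in\mathbb R^n_+:\Sigma f=d\}.$$
They are probability vectors. Link costs are $u(\Lambda f)$ and route costs are $c(f)=\Lambda^\top u(\Lambda f)$.

**Assumption 2.1.** The map $u$ is continuously differentiable and strictly monotone on $\Lambda\mathcal F$.

**Assumption 2.2.** There is a potential $\Phi$ with $u=\nabla\Phi$.

Both hold for separable, continuously differentiable, strictly increasing link costs. A flow is a UE when its gap
$$G(f)=\max_{f'\in\mathcal F}\langle c(f),f-f'\rangle$$
is zero. Under Assumption 2.1 the UE link flow $x^*$ is unique, and the UE set is $\mathcal F^*=\{f\in\mathcal F:\Lambda f=x^*\}$ (Dafermos, 1980).

### 2.1 The MEUE problem

The MEUE $f^*$ is the unique minimizer over $\mathcal F^*$ of the negative entropy $H(f)=\langle f,\log f\rangle$. Let $K^*$ be the set of routes used by at least one UE, and put
$$\mathcal N=\ker\Sigma\cap\ker\Lambda,\qquad \mathcal N^*=\{\nu\in\mathcal N:\nu_k=0\text{ for }k\notin K^*\}.$$
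By convexity some UE uses all of $K^*$. Hence $\mathcal F^*-f^*$ spans $\mathcal N^*$.

### 2.2 Exchanges and proportionality

**Definition 2.3.** An *exchange* is a quadruple $e=(k,l;k',l')$ of routes in $K$ of the form
$$k=\alpha s\beta,\qquad l=\alpha's'\beta',\qquad k'=\alpha s'\beta,\qquad l'=\alpha's\beta',$$
where the segments $s,s'$ have the same first node and the same last node. Any of the pieces may be empty. The routes $k$ and $l$ may serve different OD pairs. Put
$$\nu_e=\mathbf 1_{k'}+\mathbf 1_{l'}-\mathbf 1_k-\mathbf 1_l,\qquad \theta_e(f)=f_kf_l-f_{k'}f_{l'}.$$

Let $\mathcal S$ be the span of the vectors $\nu_e$. Exchanges preserve demands and link flows, so $\mathcal S\subseteq\mathcal N$.

A flow is *pairwise proportional* if $\theta_e(f)=0$ for all $e$. For $f>0$ this means $\log f\perp\mathcal S$. The *general proportionality condition* of Borchers et al. (2015) and Li et al. (2024) is the stronger requirement $\log f\perp\mathcal N$.

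### 2.3 The exchange model

Travelers meet at random, so meetings between users of $k$ and $l$ occur in proportion to $f_kf_l$. An exchange and its reverse have the same propensity. One round of meetings therefore turns $f$ into
$$T(f)=f+\sum_e\kappa_e\theta_e(f)\nu_e,\qquad \kappa_e>0,\quad \sum_e\kappa_e\le\tfrac1{16}.\tag{1}$$
The upper bound prevents overshooting in discrete time, and the rates are otherwise arbitrary. An equation of the same form results if only one of the two travelers, chosen by a fair coin, copies the other's segment.

After the meetings of day $t$, a share $\eta^t$ of travelers revise their routes. A fraction $\varepsilon^t$ of the revisions are *detours*, such as wrong turns or errands, distributed as $z^t\in\mathcal F$. The other revisions respond to costs and are distributed as a *target* $b^t\in\mathcal F$:
$$g^t=T(f^t),\qquad f^{t+1}=(1-\eta^t)g^t+\eta^t\big[(1-\varepsilon^t)b^t+\varepsilon^tz^t\big].\tag{2}$$
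Throughout, $0\le\eta^t<1$, $\sum_t\eta^t=\infty$, $0\le\varepsilon^t\le1$, and $z^t\ge\mu$ for a constant $\mu>0$. Targets and detours may depend on the whole history.

**Definition 2.4.** The adjustment is *rational* if
$$\langle c(g^t),g^t-b^t\rangle\ge\psi(G(g^t))\quad\text{for all }t,$$
where $\psi:[0,\infty)\to[0,\infty)$ is nondecreasing and positive on $(0,\infty)$.

This is a uniform version of the rational behavior adjustment process of Yang and Zhang (2009). By compactness, it holds whenever $b^t=B(g^t)$ for a continuous $B:\mathcal F\to\mathcal F$ such that $\langle c(g),g-B(g)\rangle$ is nonnegative everywhere and positive outside $\mathcal F^*$.

## 3 MEUE selection conditions

We consider three regimes. The constant $C$, fixed in Lemma 3.2, depends only on the route set.

- **(A) Fading detours.** The initial flow is arbitrary, $\varepsilon^t>0$ decreases to zero, and $\eta^t\le(\varepsilon^t)^C$ for large $t$.
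- **(B) No detours.** The initial flow is positive, $\varepsilon^t=0$, and $\eta^t\le1/(Ct)$ for large $t$.
- **(S) Stationary rates.** The initial flow is arbitrary, $\varepsilon^t=\varepsilon$, and $\eta^t=\eta$ with $0<\eta\le\varepsilon^C$.

Some schedules work for every $C$. The successive-averages step $\eta^t=1/(t+2)$ with $\varepsilon^t=1/\log(t+3)$ satisfies (A). The step $\eta^t=1/((t+3)\log(t+3))$ satisfies the bound in (B).

### 3.1 Exchange and entropy

**Lemma 3.1.** The map $T$ sends $\mathcal F$ into itself, and
$$H(T(f))\le H(f)-\tfrac12\sum_e\kappa_e\theta_e(f)^2.$$

The proof is in Appendix A.1. This inequality alone cannot select the MEUE, since every pairwise proportional UE is a fixed point of $T$. Exchanges involving other routes must do the remaining work, and their rates vanish as equilibrium is approached. The direct bound $f^{t+1}\ge\eta^t\varepsilon^t\mu$ does not help, because it is smaller than the daily disturbance $\eta^t$ that exchange has to repair. The next lemma removes the factor $\eta^t$.

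**Lemma 3.2.** There are $\delta,h_0\in(0,1)$, depending only on the route set, for which the following holds with $C=6/\delta$. For arbitrary targets, $f^t\ge h_t$ for all large $t$, where
$$h_t=h_0(\mu\varepsilon^t)^{1/\delta}\ \text{ in regimes (A) and (S)},\qquad h_t=c_0t^{-1/6}\ \text{ in regime (B)}.$$
The constant $c_0>0$ may depend on the initial flow and the schedule.

The proof is in Appendix A.2. For positive $f\in\mathcal F$, let $M(f)$ minimize $H$ over $(f+\mathcal S)\cap\mathcal F$. Define the *entropy deficit* $\Delta(f)=H(f)-H(M(f))$.

**Lemma 3.3.** For arbitrary targets, $\Delta(f^t)\to0$ in regimes (A) and (B). In regime (S), $\limsup_t\Delta(f^t)\le C'\varepsilon^{1/\delta}$, where $C'$ depends only on the route set, the rates $\kappa_e$ and $\mu$.

The proof is in Appendix A.3.

### 3.2 A necessary and sufficient condition

The relevant condition is
$$\mathcal N^*\subseteq\mathcal S.\tag{R}$$
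It says that the difference of any two UEs is a linear combination of exchange vectors. These exchanges may involve routes that no UE uses.

**Theorem 3.4.** Suppose that Assumption 2.1 and condition (R) hold.

1. In regime (A) or (B), for arbitrary targets, the only UE that can be a limit point of $f^t$ is $f^*$. In particular, $\Lambda f^t\to x^*$ implies $f^t\to f^*$.
2. If Assumption 2.2 also holds and the adjustment is rational, then $f^t\to f^*$ in regimes (A) and (B).
3. Under the same additional hypotheses, for every $\tau>0$ there is $\varepsilon_0>0$ such that, in regime (S) with $\varepsilon\le\varepsilon_0$,
$$\limsup_t\|f^t-f^*\|\le\tau.$$
The threshold $\varepsilon_0$ does not depend on $f^0$ or $\eta$, and depends on the rule only through $\psi$.

**Theorem 3.5.** Suppose that Assumptions 2.1 and 2.2 hold and (R) fails. Then there is a continuous rational rule under which no trajectory in regime (A) or (B) converges to $f^*$.

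Both proofs are in Appendix A.4.

### 3.3 Finite populations

Part 3 gives the words "most likely" a dynamical meaning. Fix a continuous rational rule $B$, a constant detour distribution, and $\tau,\varepsilon,\eta$ as in that part. Write (2) as $f^{t+1}=\Gamma(f^t)$.

**Corollary 3.6.** Under the hypotheses of Theorem 3.4(3), consider Markov chains on finite subsets of $\mathcal F$, indexed by the population size $N$. Suppose the successor $f^+$ of a state $f$ obeys the law of large numbers $\sup_f\mathbb E\|f^+-\Gamma(f)\|\to0$ as $N\to\infty$. Then any stationary distributions $\pi_N$ satisfy
$$\pi_N\{f:\|f-f^*\|>2\tau\}\to0.$$

The proof is in Appendix A.5. Neither reversibility nor equal likelihood of arrangements is assumed.

## 4 The role of the route space

### 4.1 An unused link can select the equilibrium

**Example 4.1.** Take origins $o_1,\dots,o_q$, destinations $o'_1,\dots,o'_q$ with $q\ge2$, and two bridge nodes $j_1,j_2$. Link every origin to both bridges and both bridges to every destination. The OD pairs are $(o_i,o'_i)$ and $(o_i,o'_{i+1})$, with indices modulo $q$.

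Every exchange vector in this network is zero. Yet link flows are preserved if one traveler of each pair $(o_i,o'_i)$ moves from $j_1$ to $j_2$ while one of each pair $(o_i,o'_{i+1})$ moves the other way. This rearrangement takes $2q$ travelers. Condition (R) thus fails when all routes are UE routes.

Now add a link $j_1\to j_2$, so expensive that no UE uses it, and admit the routes $oj_1j_2o'$. Let $y\perp\mathcal S$. Exchanges between travelers with a common origin show that $y(oj_2o')-y(oj_1j_2o')$ depends only on $o$. Assign this value to the link $o\to j_2$. Likewise, $y(oj_1o')-y(oj_1j_2o')$ depends only on $o'$. Assign it to the link $j_1\to o'$, and give all other links the value zero.

Then $y$ is a sum of link values plus an OD constant, so $y\perp\mathcal N$. Hence $\mathcal S=\mathcal N$. The new link leaves the UE set unchanged, but it makes Theorem 3.4 apply.

### 4.2 Strongly connected networks

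Every strongly connected network contains enough such detours.

**Theorem 4.2.** Let the network be strongly connected, and let each $K_w$ consist of all walks for that OD pair with at most $L$ links, where $L\ge6|V|$. Then $\mathcal S=\mathcal N$. In particular, every positive, pairwise proportional flow satisfies the general proportionality condition.

The proof is in Appendix B.1. Combining this with Theorem 3.4 gives the following.

**Corollary 4.3.** For the route sets of Theorem 4.2, under Assumptions 2.1 and 2.2, every rational adjustment converges to the MEUE from every initial flow in regime (A), and from every positive initial flow in regime (B). Theorem 3.4(3) and Corollary 3.6 also apply.

If link costs are positive, no UE uses a route with a loop. The limit is then the ordinary MEUE on simple routes.

### 4.3 What holds without detours

**Proposition 4.4.** Let Assumption 2.1 hold, and let $f^t$ be any sequence in $\mathcal F$ with $\|f^{t+1}-T(f^t)\|\to0$.

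1. Pairwise proportionality holds on average: $t^{-1}\sum_{i<t}\sum_e\theta_e(f^i)^2\to0$.
2. If $\Lambda f^t\to x^*$ and $f^*$ is the only pairwise proportional UE, then $f^t\to f^*$.
3. The MEUE is the only pairwise proportional UE if all OD pairs share an origin (or all share a destination), $u(x^*)>0$, and $K$ contains all simple routes.

The proof is in Appendix B.2. Under Assumption 2.2, any rational adjustment with $\varepsilon^t=0$ and $\eta^t\to0$ satisfies both $\|f^{t+1}-T(f^t)\|\to0$ and $\Lambda f^t\to x^*$; see (6). So in the setting of part 3 it finds every UE route and reaches the MEUE from any initial flow.

## 5 Comparison with other dynamical models

### 5.1 The dynamics examined by Li et al.

Three of the four dynamics compared by Li et al. (2024) are rational in the sense of Definition 2.4.

- **Best response.** Any all-or-nothing assignment to shortest routes gives $\langle c,g-b\rangle=G(g)$.
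- **Projection.** Let $B(g)$ be the Euclidean projection of $g-\sigma c(g)$ onto $\mathcal F$, with $\sigma>0$. Then $\langle c,g-B(g)\rangle\ge\|g-B(g)\|^2/\sigma$, which is positive outside $\mathcal F^*$.
- **Smith (1984).** Let $B$ move the flow $\sigma g_k[c_k-c_l]_+$ from route $k$ to each route $l$ of the same OD pair, with $\sigma>0$ small enough for feasibility. Then $\langle c,g-B(g)\rangle=\sigma\sum_w\sum_{k,l\in K_w}g_k[c_k-c_l]_+^2$, which is positive outside $\mathcal F^*$.

These estimates hold separately for each OD pair, so different pairs may use different rules and different values of $\sigma$. All three dynamics, which miss the MEUE on their own, reach it under the conditions of Corollary 4.3.

The fourth, the replicator dynamic, has rest points outside $\mathcal F^*$ and so is not a rational rule in our sense. Part 1 of Theorem 3.4 still applies to it.

### 5.2 Time-invariant rules with bounded samples

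Theorem 3.4 is exact for fading rates and approximate for constant rates. We now show that a large class of time-invariant rules cannot be exact.

Fix a network, its costs and its routes. An *$m$-sample rule* is a map $f^{t+1}=\Gamma(f^t)$, the same for all demands, whose coordinates are polynomials in $f$ of degree at most $m$. The coefficients may be arbitrary functions of $\Lambda f$. This describes travelers who know their own route, all link flows and costs, and the routes of $m-1$ randomly sampled travelers. With constant rates and fixed detour shares, model (2) with the Smith rule is a 2-sample rule.

**Theorem 5.1.** For every $m\ge1$ there are a strongly connected network with separable, strictly increasing affine costs and a family of demands, each with infinitely many UEs, with the following property. For any route set containing all simple routes, if an $m$-sample rule fixes the MEUE of every demand in the family, then it fixes every UE of every such demand.

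The proof, in Appendix B.3, uses the network of Example 4.1. Its cyclic structure is the one behind high-degree moves for three-way contingency tables (Diaconis and Sturmfels, 1998).

## 6 Conclusions

Maximum entropy can emerge from pairwise trades of route segments, without logit choice or special initial beliefs. Under Assumptions 2.1 and 2.2 and slow adjustment, every rational rule selects the MEUE exactly when condition (R) holds. That condition holds on every strongly connected network once sufficiently long walks are admitted.

The results concern which equilibrium is selected, and they do not give a fast algorithm. We have no useful bound on $C$, and the required adjustment may be very slow. It remains open to quantify this requirement and to characterize the networks where simple routes alone satisfy (R). For costs without a potential, we have proved selection only when link flows converge.

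## Appendix A. Proofs in Section 3

Write $\bar b^t=(1-\varepsilon^t)b^t+\varepsilon^tz^t$. Then $\bar b^t\in\mathcal F$ and $\bar b^t\ge\mu\varepsilon^t$.

### A.1 Proof of Lemma 3.1

Fix $f\in\mathcal F$ and an exchange $e$. For $0\le\sigma\le1/16$ put
$$g_e(\sigma)=f+\sigma\theta_e(f)\nu_e.$$
Suppose $\theta_e(f)>0$; the negative case is symmetric. Only coordinates $k$ and $l$ can decrease, each by at most $2\sigma f_kf_l$. So $g_e(\sigma)\in\mathcal F$ and $g_e(\sigma)\ge f/2$.

The entries of $\nu_e$ lie in $[-2,2]$, so $|\langle\nabla\theta_e,\nu_e\rangle|\le8$ on $\mathcal F$. Consequently
$$\theta_e(g_e(\sigma))/\theta_e(f)\ge\tfrac12\quad\text{whenever }\theta_e(f)\ne0.\tag{3}$$
For numbers $X,Y\in(0,1]$ we have $|\log X-\log Y|\ge|X-Y|$. Hence, for $f>0$ and $g=g_e(\sigma)$,
$$\frac{d}{d\sigma}H(g_e(\sigma))=-\theta_e(f)\log\frac{g_kg_l}{g_{k'}g_{l'}}\le-\tfrac12\theta_e(f)^2.$$
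With $\bar\kappa=\sum_e\kappa_e$, equation (1) is the convex combination
$$T(f)=\sum_e(\kappa_e/\bar\kappa)\,g_e(\bar\kappa).\tag{4}$$
Thus $T(f)\in\mathcal F$. Convexity of $H$ gives the inequality for $f>0$, and continuity extends it to $\mathcal F$. ∎

### A.2 Proof of Lemma 3.2

**Lemma A.1.** There are $\delta\in(0,1)$ and $h_0\in(0,1/4]$, depending only on the route set, with the following property. For every $h\in(0,h_0]$ there is a continuous, concave, coordinatewise nondecreasing function $\Psi_h:\mathbb R^n\to(-\infty,0]$ such that:

- (a) $\Psi_h=0$ on $[h^\delta,1]^n$;
- (b) if $g\in[0,1]^n$ and $\Psi_h(g)=0$, then $g>h$;
- (c) if $f\in\mathcal F$, $0<\lambda\le1$ and $\lambda f\ge h/2$, then $\Psi_h(\lambda T(f))\ge\Psi_h(\lambda f)$.

*Proof.* For $r\in[0,2]^n$ choose $E(r)\in(0,1]$ with two properties. If $\|p-r\|_\infty<E(r)$ and $\langle r,\nu_e\rangle\ne0$, then $\langle p,\nu_e\rangle$ has the sign of $\langle r,\nu_e\rangle$. If $r\ne0$, then $E(r)\le\|r\|_\infty/2$. This is possible because there are finitely many exchanges.

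Take the finite affine family of Lemma C.1 for this tolerance on $[0,2]^n$. Choose $h_0\le1/4$ so that its conclusion holds for $h\le h_0$. Choose $\delta\in(0,1)$ with $\delta\le\|r\|_\infty/2$ for every nonzero slope $r$ in the family.

If $p\in[0,\delta]^n$, every nonzero slope has $\|p-r\|_\infty\ge E(r)$. So only members of slope zero can be active at $h^p$, and in particular such members exist. Let $\Psi_h$ be the minimum of the family minus the least intercept among the members of slope zero. It is continuous, concave, nondecreasing and nonpositive. It vanishes exactly where a member of slope zero is active. This proves (a).

For (b), raise all coordinates of $g$ that are below $h$ to $h$. By monotonicity $\Psi_h$ still vanishes at the resulting point $h^p$. Hence $\|p\|_\infty<E(0)\le1$, so no coordinate of $g$ was at most $h$.

For (c), fix $e$ with $\theta_e(f)\ne0$. The points $\lambda g_e(\sigma)$ lie in $[h/4,1]^n\subseteq[h^2,1]^n$. Write such a point as $h^p$. Since the entries of $\nu_e$ sum to zero, $\langle p,\nu_e\rangle$ has the sign of $\theta_e(g_e(\sigma))$. By (3) this is the sign of $\theta_e(f)$. Every active slope $r$ therefore satisfies $\theta_e(f)\langle r,\nu_e\rangle\ge0$. The piecewise affine function $\sigma\mapsto\Psi_h(\lambda g_e(\sigma))$ is thus nondecreasing. It is constant if $\theta_e(f)=0$. Concavity and (4) give (c). ∎

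*Regimes (A) and (S).* Concavity, (a) and (c) imply, for $h\le h_0$,
$$\Psi_h(f^{t+1})\ge(1-\eta^t)\Psi_h(f^t)\quad\text{if }f^t\ge h/2\text{ and }h^\delta\le\mu\varepsilon^t.\tag{5}$$
Some $\eta^t$ is positive, so $f^{t_0}>0$ for some $t_0$. Put $h_*=h_0(\min_kf_k^{t_0})^{1/\delta}$.

Fix $t_1>t_0$ and take $h=\min(h_*,h_{t_1})$. Then $\Psi_h(f^{t_0})=0$ by (a), and $h^\delta\le\mu\varepsilon^t$ for all $t\le t_1$. Induction using (b) and (5) gives $\Psi_h(f^t)=0$ for $t_0\le t\le t_1$. Therefore
$$f^{t_1}>\min(h_*,h_{t_1}).$$
In regime (A) we have $h_t\to0$, and the claim follows.

In regime (S), $h_t$ is a constant $\bar h$, and we have shown that $\ell=\liminf_t\min_kf_k^t$ is positive. Suppose $\ell\le\bar h$. Then (5) applies with $h=\ell$ for all large $t$, so $\Psi_\ell(f^t)\to0$. Some limit point of $f^t$ has least coordinate $\ell$, and $\Psi_\ell$ vanishes there. This contradicts (b). Hence $\ell>\bar h$, which proves the claim.

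*Regime (B).* Let $P_t=\prod_{i<t}(1-\eta^i)$. Fix $t_1$, and put
$$h=h_0\big(P_{t_1}\min_kf_k^0\big)^{1/\delta},\qquad\lambda_t=P_{t_1}/P_t\quad(t\le t_1).$$
By (a), $\Psi_h(\lambda_0f^0)=0$. By (2), $\lambda_{t+1}f^{t+1}\ge\lambda_tT(f^t)$. Induction using monotonicity, (b) and (c) gives $\Psi_h(\lambda_tf^t)=0$ for all $t\le t_1$. Thus $f^{t_1}>h$.

Finally, $\log(1-x)\ge-x-x^2$ on $[0,1/2]$, so $P_t$ is at least a positive constant times $t^{-1/C}$. Since $C\delta=6$, the claim follows. ∎

### A.3 Proof of Lemma 3.3

Let $f\in\mathcal F$ be positive and write $M=M(f)$. The function $x\log x$ has slope $-\infty$ at zero, so $M>0$. The first-order condition gives $\log M\perp\mathcal S$, because vectors in $\mathcal S$ sum to zero. Hence
$$\langle f,\log M\rangle=H(M),\qquad\Delta(f)=D(f\|M).$$
For any other positive $f'\in\mathcal F$,
$$\langle f',\log M\rangle=\langle M(f'),\log M\rangle\le H(M(f')),$$
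and therefore $\Delta(f')\le D(f'\|M)$.

Let $\Pi$ be the orthogonal projection onto $\mathcal S$. Since $M-f\in\mathcal S$, Pinsker's inequality gives
$$\Delta(f)=\langle\log f,f-M\rangle-D(M\|f)\le\|\Pi\log f\|\,\|f-M\|-\tfrac12\|f-M\|^2\le\tfrac12\|\Pi\log f\|^2.$$
The vectors $\nu_e$ span $\mathcal S$, so there is $\gamma\in(0,1]$ with $\sum_e\kappa_e\langle\nu_e,y\rangle^2\ge\gamma\|\Pi y\|^2$ for all $y$. If $f\ge h$, the mean value theorem gives $|\theta_e(f)|\ge h^2|\langle\nu_e,\log f\rangle|$. Also $M(T(f))=M$. Lemma 3.1 now yields
$$\Delta(T(f))\le(1-\gamma h^4)\Delta(f).$$

Apply this to $f=f^t$ and $h=h_t$ for large $t$. Since $\bar b^t\le1\le f^t/h_t$,
$$D(\bar b^t\|M)\le\langle\bar b^t,-\log M\rangle\le-H(M)/h_t\le(\log n)/h_t.$$
Convexity of $D(\cdot\|M)$ then gives
$$\Delta(f^{t+1})\le D(f^{t+1}\|M)\le(1-\gamma h_t^4)\Delta(f^t)+\eta^t(\log n)/h_t.$$

In regimes (A) and (S), $\eta^t/h_t^5\le h_0^{-5}\mu^{-5/\delta}(\varepsilon^t)^{1/\delta}$ for large $t$. In regime (B), $\eta^t/h_t^5=O(t^{-1/6})$. In each case the ratio is bounded, so $\sum_t\eta^t=\infty$ forces $\sum_th_t^4=\infty$. Iterating the recursion gives
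$$\limsup_t\Delta(f^t)\le\frac{\log n}{\gamma}\limsup_t\frac{\eta^t}{h_t^5}.\qquad∎$$

### A.4 Proofs of Theorems 3.4 and 3.5

We first show that, under (R), if positive flows $f_j\in\mathcal F$ satisfy $\Delta(f_j)\to0$ and $f_j\to\bar f\in\mathcal F^*$, then $\bar f=f^*$.

Put $M_j=M(f_j)$. By Pinsker's inequality $M_j\to\bar f$. Since $\bar f-f^*\in\mathcal N^*\subseteq\mathcal S$ and $\log M_j\perp\mathcal S$,
$$\langle\bar f,\log M_j\rangle=\langle f^*,\log M_j\rangle\le H(f^*).$$
Only coordinates with $\bar f_k>0$ contribute on the left, so the left side tends to $H(\bar f)$. Uniqueness of the MEUE gives $\bar f=f^*$. Together with Lemma 3.3, this proves part 1.

Under Assumption 2.2, put $U(f)=\Phi(\Lambda f)-\Phi(x^*)$. This function is convex and nonnegative, and it vanishes exactly on $\mathcal F^*$. It satisfies $U\le G$ and $U(T(f))=U(f)$. Its gradient $c$ is bounded and Lipschitz on $\mathcal F$. Rationality therefore gives a constant $C_1$, depending only on the game, such that
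$$U(f^{t+1})\le U(f^t)-\eta^t\big[\psi(U(f^t))-C_1(\varepsilon^t+\eta^t)\big].\tag{6}$$

Let $\rho>0$, and suppose that $C_1(\varepsilon^t+\eta^t)\le\min\{\rho,\psi(\rho)/2\}$ for large $t$. While $U\ge\rho$, it then falls by at least $\eta^t\psi(\rho)/2$ per day, so it eventually drops below $\rho$. From below $\rho$, one step raises it by at most $\rho$. Hence $U(f^t)\le2\rho$ for all large $t$.

In regimes (A) and (B) this applies to every $\rho>0$. So all limit points are UEs, and part 2 follows from part 1.

For part 3, the first claim of this proof and compactness give $\rho>0$ such that every positive $f\in\mathcal F$ with $U(f)\le2\rho$ and $\Delta(f)\le2\rho$ lies within $\tau$ of $f^*$. Choose $\varepsilon_0$ with
$$2C_1\varepsilon_0\le\min\{\rho,\psi(\rho)/2\},\qquad C'\varepsilon_0^{1/\delta}\le\rho.$$
Since $\eta\le\varepsilon$, both bounds hold at $f^t$ for all large $t$. This proves Theorem 3.4.

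Now suppose (R) fails. Choose $y\perp\mathcal S$ that is not orthogonal to $\mathcal N^*$. There is then $\tilde f\in\mathcal F^*$ with $\langle y,\tilde f\rangle\ne\langle y,f^*\rangle$. The constant rule $B\equiv\tilde f$ is rational, because convexity gives $\langle c(g),g-\tilde f\rangle\ge U(g)$. Exchange preserves $\langle y,f\rangle$, so
$$\langle y,f^{t+1}-\tilde f\rangle=(1-\eta^t)\langle y,f^t-\tilde f\rangle+O(\eta^t\varepsilon^t).$$
Thus $\langle y,f^t\rangle\to\langle y,\tilde f\rangle$, which proves Theorem 3.5. ∎

### A.5 Proof of Corollary 3.6

The argument is standard; compare Benaïm and Weibull (2003). Let $\pi$ be a weak limit point of $\pi_N$. For Lipschitz $\varphi$, stationarity gives $\int\varphi\,d\pi_N=\int\varphi\circ\Gamma\,d\pi_N+o(1)$. Since $\Gamma$ is continuous, $\pi$ is $\Gamma$-invariant.

Take $\varphi(f)=[\|f-f^*\|-\tau]_+$. Theorem 3.4(3) and dominated convergence give $\int\varphi\,d\pi=\int\varphi\circ\Gamma^t\,d\pi\to0$. This holds for every limit point, so $\int\varphi\,d\pi_N\to0$. Markov's inequality finishes the proof. ∎

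## Appendix B. Proofs in Sections 4 and 5

### B.1 Proof of Theorem 4.2

Let $y\perp\mathcal S$, viewed as a function on routes. This means
$$y(\alpha s\beta)-y(\alpha s'\beta)=y(\alpha's\beta')-y(\alpha's'\beta')\tag{7}$$
whenever all four walks are routes. It suffices to show that $y\in\operatorname{im}\Sigma^\top+\operatorname{im}\Lambda^\top=\mathcal N^\perp$.

Put $q=|V|$. Fix a simple route $k_0$ with origin $o$. For each node $i$, choose walks $P_i$ from $o$ to $i$ and $R_i$ from $i$ to $o$, each with fewer than $q$ links. If $Z$ is a closed walk at $o$ with at most $5q$ links, then $Zk_0$ is a route. Define
$$\omega(Z)=y(Zk_0)-y(k_0).$$
Equation (7), with $s=Z$ and $s'$ empty, gives
$$\omega(ZZ')=\omega(Z)+\omega(Z')\quad\text{if }ZZ'\text{ has at most }5q\text{ links}.\tag{8}$$

For a walk $s$ from $i$ to $j$ with at most $q$ links, put
$$v(s)=\omega(P_isR_j)-\omega(P_jR_j).$$
Suppose $s=s_1s_2$, split at a node $m$. The closed walk $Z=P_is_1R_mP_ms_2R_j$ has at most $5q$ links. By (7), deleting the closed segment $R_mP_m$ has the same effect on $\omega$ in $Z$ as in $P_mR_mP_mR_m$. Using (8),
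$$\omega(Z)-\omega(P_isR_j)=\omega(P_mR_mP_mR_m)-\omega(P_mR_m)=\omega(P_mR_m).$$
Equation (8) also gives $\omega(Z)=\omega(P_is_1R_m)+\omega(P_ms_2R_j)$. Combining these identities yields $v(s)=v(s_1)+v(s_2)$. Empty walks have value zero. So $v(s)$ is the sum of the values $v_a$ of its links, counted with multiplicity.

Now let $s,s'$ be walks from $i$ to $j$ with at most $q$ links each. Apply (7) with $\alpha'=P_i$ and $\beta'=R_jk_0$. For any routes $\alpha s\beta$ and $\alpha s'\beta$ we obtain
$$y(\alpha s\beta)-y(\alpha s'\beta)=v(s)-v(s').$$
Thus $y-\Lambda^\top v$ is unchanged when one such segment replaces another.

Deleting a simple cycle is such a replacement, and repeated deletions turn any route into a simple route without leaving $K_w$. Replacing one whole simple route by another is also such a replacement. Hence $y-\Lambda^\top v$ is constant on each $K_w$. ∎

### B.2 Proof of Proposition 4.4

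*Part 1.* Uniform continuity of $H$ and Lemma 3.1 give
$$H(f^{t+1})\le H(f^t)-\tfrac12\sum_e\kappa_e\theta_e(f^t)^2+o(1).$$
Sum over days and use the boundedness of $H$.

*Part 2.* The set $\Omega$ of limit points is a compact subset of $\mathcal F^*$. Let $\bar f$ maximize $H$ on $\Omega$. Choose times $t_j$ with $f^{t_j}\to\bar f$ and $f^{t_j-1}\to f'\in\Omega$. Then $\bar f=T(f')$ and $H(f')\le H(\bar f)$. By Lemma 3.1, $f'$ is pairwise proportional, so $\bar f=f'=f^*$. Every point of $\Omega$ therefore minimizes $H$ on $\mathcal F^*$, and $\Omega=\{f^*\}$.

*Part 3.* Since $T(f^*)\in\mathcal F^*$, Lemma 3.1 shows that $f^*$ is pairwise proportional. For uniqueness we recover the origin-based formula of Akamatsu (1997) and Bar-Gera and Boyce (1999).

Let $f$ be a pairwise proportional UE with common origin $o$. Its used routes are shortest walks and hence simple. Fix a node $j\ne o$ with total inflow $X_j>0$. Split every used route through $j$ into a prefix ending at $j$ and a possibly empty suffix. Any such prefix followed by any such suffix is a shortest walk, and so belongs to $K$.

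Arrange the flows of these routes in a matrix indexed by prefixes and suffixes. Pairwise proportionality makes all its $2\times2$ minors vanish, so it has rank one. Among travelers with any given suffix, the share entering $j$ by link $a$ is therefore $x_a^*/X_j$. Working backward from each destination determines $f$ from $d$ and $x^*$. Reversing all links gives the case of a common destination. ∎

### B.3 Proof of Theorem 5.1

Put $q=m+1$. Take the network of Example 4.1 without the link $j_1\to j_2$. Add a return link from every destination to every origin, which makes the network strongly connected.

Let $a_1=2$ and $a_i=1$ for $i>1$. For $(\xi,\zeta)\in[-1,1]^2$, define $f(\xi,\zeta)$ by the following table, in units of $1/(4q+1)$. All other routes have zero flow.

| OD pair | direct route via $j_1$ | direct route via $j_2$ |
|---|---|---|
| $(o_i,o'_i)$ | $1+\xi$ | $a_i+\zeta$ |
| $(o_i,o'_{i+1})$ | $1-\xi$ | $1-\zeta$ |

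The total demand is one, and the link flow $\bar x$ does not depend on $(\xi,\zeta)$. The demands depend only on $\sigma=\xi+\zeta$. We take the family $\sigma\in(-2,2)$.

Give each original link the cost $1+x_a/\bar x_a$ and each return link the cost $1+x_a$. At $\bar x$ the direct routes cost 4 and all other routes cost more. So every $f(\xi,\zeta)$ is a UE for its demand.

Conversely, every UE has link flow $\bar x$ and therefore uses only direct routes. The links from $o_i$ into a bridge and from that bridge to $o'_i$ carry equal flows. Hence the flow of $(o_i,o'_{i+1})$ through that bridge is independent of $i$, and the UE has the tabulated form. The UE set for demand $\sigma$ is thus the nondegenerate segment $\xi+\zeta=\sigma$.

Differentiating $H$ along this segment shows that an interior point is the MEUE exactly when
$$\Big(\frac{1+\xi}{1-\xi}\Big)^q=R(\zeta):=\frac{(2+\zeta)(1+\zeta)^{q-1}}{(1-\zeta)^q}.\tag{9}$$
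For every $\zeta\in(-1,1)$ this equation has a solution $\xi\in(-1,1)$.

Since $\Lambda f(\xi,\zeta)$ is constant, each coordinate of $\Gamma(f(\xi,\zeta))-f(\xi,\zeta)$ is a polynomial $Q(\xi,\zeta)$ of degree at most $m$. By hypothesis it vanishes on the arc (9). Therefore
$$\tilde Q(Z,\zeta)=(Z+1)^m\,Q\Big(\frac{Z-1}{Z+1},\zeta\Big)$$
is a polynomial of degree less than $q$ in $Z$ that vanishes at the analytic function $Z=R(\zeta)^{1/q}$.

That function is a root of
$$(1-\zeta)^qZ^q-(2+\zeta)(1+\zeta)^{q-1}.$$
This polynomial is irreducible over $\mathbb R(\zeta)$, by Eisenstein's criterion at the prime $2+\zeta$. So the function has degree $q$ over $\mathbb R(\zeta)$. It follows that $\tilde Q=0$ and hence $Q=0$. Thus $\Gamma$ fixes every $f(\xi,\zeta)$. ∎

## Appendix C. The affine approximation lemma

The following lemma and its construction are due to OpenAI (2026); see Proposition 3.5 and Lemma 3.12 of Lv et al. (2026). We include a proof in the form used above. A member of a finite family of functions is *active* at a point if it attains the family's minimum there.

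**Lemma C.1.** Let $a<b$, and let $E:[a,b]^n\to(0,\infty)$ be any function. There is a finite nonempty family of affine functions $g\mapsto\langle r,g\rangle+\chi(h)$, with slopes $r\in[a,b]^n$ independent of $h$ and intercepts $\chi(h)=o(h^a)$ as $h\downarrow0$, with the following property. For all sufficiently small $h$ and all $p\in[a,b]^n$, every member active at $h^p$ satisfies $\|p-r\|_\infty<E(r)$.

*Proof.* We use induction on $n$. For $n=1$ the argument does not invoke the induction hypothesis.

*Step 1: local families.* For each $m\in[a,b]$ we construct a family $\mathcal L_m$ and a number $\rho_m>0$ such that:

- (i) the conclusion holds for those $p$ with $|\min_kp_k-m|<\rho_m$;
- (ii) the intercepts are $o(h^{m+\rho_m})$, and the minimum of $\mathcal L_m$ is $m\sum_kg_k+o(h^{m+\rho_m})$ uniformly in $g\ge0$.

For $m=b$, take the single function $b\sum_kg_k$ and $\rho_b=E(b,\dots,b)$.

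For $m<b$, let level 0 consist of the base function $m\sum_kg_k$, and put $\delta_0=b-m$. For $j=1,\dots,n$ in turn, choose $\delta_j\in(0,\delta_{j-1})$ with $2\delta_j<E(r)$ for every slope $r$ of level $j-1$. If $j<n$, form level $j$ as follows. For each set $J$ of $j$ coordinates, apply the induction hypothesis on $[m+\delta_j,b]^J$, evaluating $E$ with the other coordinates set to $m$. Add
$$m\sum_{k\notin J}g_k-\tfrac12\delta_jh^{m+\delta_j}$$
to each resulting function. Let $\mathcal L_m$ be the union of the levels, and put $\rho_m=\delta_n$.

All slope coordinates are at least $m$, the base function is present, and all intercepts are $O(h^{m+\delta_{n-1}})$. This gives (ii).

For (i), let a member with level $j$, set $J$ and slope $r$ be active at $g=h^p$, where $J=\emptyset$ if $j=0$. Comparison with the base function gives $\delta_jg_k\le(\frac12\delta_j+o(1))h^{m+\delta_j}$ for $k\in J$. So $p_k\ge m+\delta_j$ on $J$ for small $h$. The induction hypothesis then gives $|p_k-r_k|<E(r)$ on $J$.

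Suppose $p_k>m+2\delta_{j+1}$ for some $k\notin J$. If $j=n-1$, this contradicts $\min_ip_i<m+\delta_n$. If $j<n-1$, all exponents on $J\cup\{k\}$ exceed $m+\delta_{j+1}$ by a fixed margin. Any member with the set $J\cup\{k\}$ then lies below the base function by $(\frac12\delta_{j+1}+o(1))h^{m+\delta_{j+1}}$. The active member lies below it by at most $O(h^{m+\delta_j})$, which is a contradiction for small $h$. Hence $|p_k-m|\le2\delta_{j+1}<E(r)$ outside $J$, proving (i).

*Step 2: joining the families.* Shrink $\rho_m$ below $m-a$ for $m>a$; this preserves (i) and (ii). Choose a minimal finite cover of $[a,b]$ by intervals $I_m=(m-\rho_m,m+\rho_m)$, with centers $a=m_0<\dots<m_N$. No interval contains another, so consecutive intervals overlap. Choose
$$\beta_i\in I_{m_{i-1}}\cap I_{m_i}\cap(m_{i-1},m_i)\qquad(1\le i\le N),$$
and put $\beta_0=a$ and $\beta_{N+1}=b$. Then $[\beta_i,\beta_{i+1}]\subset I_{m_i}$.

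Subtract $\sum_{j=1}^ih^{\beta_j}$ from every member of $\mathcal L_{m_i}$, and take the union over $i$. All intercepts are $o(h^a)$. Let $Y_i$ be the minimum of the $i$th shifted family. By (ii),
$$Y_i(g)-Y_{i-1}(g)=(m_i-m_{i-1})\sum_kg_k-(1+o(1))h^{\beta_i}.$$
At $g=h^p$, the sum $\sum_kg_k$ lies between $h^{\min_kp_k}$ and $nh^{\min_kp_k}$.

If a member of the $i$th family is active, then $Y_i$ is no larger than its neighbors. This gives, uniformly in $p$,
$$\beta_i-o(1)\le\min_kp_k\le\beta_{i+1}+o(1).$$
For small $h$ the minimum exponent therefore lies in $I_{m_i}$, and (i) applies. ∎
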